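# Transversal Passivity without Feedthrough: An Internal Model Principle for Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives lower bounds on the systems that can be transversally passive with respect to a curved input manifold. We treat systems without feedthrough that start at a local minimizer of the storage and are either output-strict or have a compact input manifold. If such a system is real-analytic on the whole input space, every piecewise-constant input in the affine hull of the manifold leaves the output on target. If it is analytic near a compact manifold and reacts to every nearby constant input off the manifold, then the transverse input error is a finite linear combination of Taylor coefficients of its vector field. In the latter case, the system is analytic on no tube wider than the reach and, for algebraic data and a connected manifold, its degree is at least the Euclidean distance degree. Both bounds are attained. Analyticity is essential, since a smooth system that is quadratic in the input works for every compact manifold. For a degree-$k$ polynomial followed by a stable linear filter of normalized gain, the least feedthrough that gives transversal passivity on the $\eta$-tube of the unit sphere has order $\eta^k/k$.

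## 1. Introduction

We consider subsystems whose task is to react when their input leaves a prescribed manifold. Examples are a learning client that receives a model which does not fit its data, and an edge controller that measures the wrong distance. Yue and Zelazo [1] introduced *transversal passivity* to certify such subsystems. Its supply rate pairs the displacements of the input and the output from their nearest points on two target manifolds.

On the output side, the nearest-point projection need only appear in the analysis: an integrator is transversally passive for every output manifold. The examples with curved *input* manifolds look different. The clients in [1] are static, and the dynamic realization in [2, Proposition 1] evaluates the projection explicitly. This raises the question of whether ordinary dynamics, such as a polynomial vector field with a state-dependent output, can be used instead.

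The closest earlier result is the necessary condition of [1, Proposition 1], a matrix inequality for the linearization under a $C^2$ storage. It involves the input manifold only through one tangent space, so it cannot register curvature. Passivity relative to submanifolds was studied at the signal level in [3]. For standard supply rates, the Hill–Moylan conditions [4] and their non-affine counterparts [5] constrain how the input enters the dynamics. Our main theorem follows the pattern of the internal model principle [6], particularly Sontag's version, in which regulation and signal detection together force an internal model [7]. Here the object that must be modeled is a projection.

There are three contributions. All lower bounds hold in every state dimension and for every $C^1$ storage.

(i) We prove an internal model principle for analytic systems without feedthrough that start at rest. To detect a compact input manifold, such a system must contain its nearest-point projection (Theorem 1).

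(ii) We deduce that output-strict systems of this kind that are analytic on the whole input space can detect only flat manifolds (Theorem 2). For compact manifolds we obtain the optimal radius of analyticity and, in the connected algebraic case, the optimal algebraic degree (Theorem 3).

(iii) We determine what it costs to escape the obstruction in two ways. For smooth systems started at a global minimizer of the storage, the least degree in the input that detects a compact manifold of positive dimension is two (Theorem 4). For linearly filtered polynomials, we bound the required feedthrough from below for compact manifolds and match the bound on the sphere (Theorem 5).

Section 2 fixes the setting, Section 3 proves the principle, and Section 4 derives the lower bounds. Section 5 treats smooth systems and feedthrough, Section 6 returns to federated learning, and Section 7 concludes.

**Notation.** Inner products and norms are Euclidean. The affine and convex hulls of $S$ are $\operatorname{aff}S$ and $\operatorname{conv}S$. The tangent and normal spaces of $\mathcal M$ at $p$ are $T_p\mathcal M$ and $N_p\mathcal M$. We write $\mathrm d_xV[v]$ for a differential and $L_FH$ for a Lie derivative. Analytic means real-analytic, and manifolds are nonempty and have no boundary.

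## 2. Preliminaries

### 2.1 Tubes and Nearest-Point Projections

Let $\mathcal M\subseteq\mathbb R^m$ be a smooth embedded submanifold. A *tube* is an open set $\mathcal N\supseteq\mathcal M$ on which the nearest-point projection $r$ onto $\mathcal M$ is well defined and smooth. The transverse error is $e(u):=u-r(u)$.

For $p\in\mathcal M$ and all sufficiently small $n\in N_p\mathcal M$, we have $e(p+n)=n$. This has two consequences.

- **(T1)** For every $u\in\mathcal N$ there are $u'\in\mathcal N$ and $\theta>0$ with $e(u')=-\theta e(u)$.
- **(T2)** If $\mathcal M$ is compact, every $\nu\in\mathbb R^m$ has a positive multiple in $e(\mathcal N)$. Indeed, $\nu$ is normal at a maximizer of $\langle\nu,\cdot\rangle$ on $\mathcal M$.

Write $\mathcal N(\eta):=\{u:\operatorname{dist}(u,\mathcal M)<\eta\}$. The *reach* of a compact $\mathcal M$ is the supremum of the radii $\eta$ for which all points of $\mathcal N(\eta)$ have a unique nearest point. It is positive, $\mathcal N(\operatorname{reach}\mathcal M)$ is a tube, and $e(p+n)=n$ for every $n\in N_p\mathcal M$ shorter than the reach [8], [9].

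### 2.2 Transversal Passivity and Detection

Consider a system without feedthrough,
$$
\Sigma:\qquad \dot x=f(x,u),\qquad y=h(x),
$$
where $f$ is $C^1$ on an open set $\mathcal X\times\mathcal U\subseteq\mathbb R^n\times\mathbb R^m$ and $h$ is $C^1$. Let $\mathcal M$ be the input manifold, with tube $\mathcal N\subseteq\mathcal U$. Let $\mathcal M_y$ be the output manifold, with tube $\mathcal N_y$ and error $e_y$. We shrink $\mathcal X$ so that $h(\mathcal X)\subseteq\mathcal N_y$ and put $H:=e_y\circ h$. Solutions are considered for as long as they exist in $\mathcal X$.

Following [1], $\Sigma$ is *$(\mathcal M,\mathcal M_y)$-passive* if there are a $C^1$ storage $V\ge0$ and $\varepsilon\geq0$ such that
$$
\mathrm d_xV[f(x,u)]\le\langle e(u),H(x)\rangle-\varepsilon\|H(x)\|^2\qquad\text{on }\mathcal X\times\mathcal N. \tag{1}
$$
It is *output-strict* if $\varepsilon>0$. The input-strict variants in [1] also imply (1).

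**Assumption 1.** Inequality (1) holds, and either $\varepsilon>0$ or $\mathcal M$ is compact. The initial state $x^\star$ is a *rest state*, that is, a local minimizer of $V$.

Rest states can be recognized without knowing $V$. Suppose that $x^\star$ is an asymptotically stable equilibrium for some constant input $u^\star\in\mathcal M$. By (1), $V$ is nonincreasing along the nearby solutions, which converge to $x^\star$. Hence $x^\star$ is a rest state for *every* storage.

**Definition 1 (Detection).** A value $u\in\mathcal N$ is *detected* if the solution from $x^\star$ with constant input $u$ has $H(x(t))\ne0$ for some $t\ge0$. The system *detects $\mathcal M$* if every $u\in\mathcal N\setminus\mathcal M$ is detected.

Detection imposes no lower bound on the size or speed of the response. One system that achieves it is
$$
\dot x=e(u)-x,\qquad y=x,\qquad \mathcal M_y=\{0\}, \tag{2}
$$
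with $V=\frac12\|x\|^2$, $\varepsilon=1$ and $x^\star=0$.

We call $\Sigma$ *analytic in the state* if $h$, $\mathcal M_y$ and every $f(\cdot,u)$ are analytic. Then $H$ is analytic, because the output projection and error form a smooth local inverse of the analytic map $(p,n)\mapsto p+n$ on the normal bundle of $\mathcal M_y$. We call $\Sigma$ *analytic* if, in addition, $f$ is jointly analytic on $\mathcal X\times\mathcal U$.

## 3. The Internal Model

A first indication comes from a $C^2$ storage. Both sides of (1) vanish at $x^\star$, as shown in the proof of Lemma 1, so their gradients in $x$ agree there:
$$
(\mathrm d_{x^\star}H)^\top e(u)=\nabla^2V(x^\star)f(x^\star,u).
$$
This is the analogue of the equality constraint in the positive-real lemma. It places no constraint on $e$ when $\mathrm d_{x^\star}H=0$, and it is unavailable for a $C^1$ storage. We remove both limitations by combining relaxed controls [10] with the iterated Lie derivatives that form the Fliess series [11].

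### 3.1 Balanced Inputs

A finitely supported signed measure $\sigma$ on $\mathcal N$ is *balanced* if $\int e\,d\sigma=0$. Write $F_\sigma:=\int f(\cdot,u)\,d\sigma(u)$. A nonnegative balanced measure supplies no energy, although it can move the state.

**Lemma 1 (Balanced inputs are invisible).** *Let Assumption 1 hold, with $h$ and every $f(\cdot,u)$ of class $C^\infty$. Then, for all $k\ge0$ and all balanced $\sigma_1,\dots,\sigma_k$,*
$$
L_{F_{\sigma_1}}\cdots L_{F_{\sigma_k}}H(x^\star)=0. \tag{3}
$$

*Proof.* We first show that $H$ vanishes at every local minimizer $x$ of $V$. There $\mathrm d_xV=0$, so (1) gives $\varepsilon\|H(x)\|^2\le\langle e(u),H(x)\rangle$ for all $u\in\mathcal N$. If $\varepsilon>0$, take $u\in\mathcal M$. If $\mathcal M$ is compact, use (T2) with $\nu=-H(x)$. In both cases $H(x)=0$.

Suppose next that the $\sigma_j$ are nonnegative, and let $\Phi_j^t$ be the flow of $F_{\sigma_j}$. Integrating (1) against $\sigma_j$ gives $\mathrm d_xV[F_{\sigma_j}(x)]\le0$. Choose an open neighborhood of $x^\star$ on which $V\ge V(x^\star)$. For small $t_1,\dots,t_k\ge0$, the point
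$$
x(t_1,\dots,t_k):=\Phi_k^{t_k}\circ\cdots\circ\Phi_1^{t_1}(x^\star) \tag{4}
$$
lies in this neighborhood and has storage at most $V(x^\star)$. It is therefore a local minimizer, and $H$ vanishes there. Taking the derivative $\partial_{t_1}\cdots\partial_{t_k}$ at the origin gives (3).

Finally, let $\sigma=\sigma^+-\sigma^-$ be balanced, with $\sigma^\pm\geq0$. By (T1), there is a finitely supported $\tau\ge0$ with $\int e\,d\tau=-\int e\,d\sigma^+$. Then $\sigma=(\sigma^++\tau)-(\sigma^-+\tau)$ is a difference of nonnegative balanced measures. The general case follows because (3) is multilinear. ∎

### 3.2 The Principle

The Taylor coefficients of $f$ at $x^\star$ are functions of the input. Let
$$
\mathcal F:=\operatorname{span}\{\,u\mapsto\partial_x^\alpha f_i(x^\star,u)\ :\ |\alpha|\ge0,\ 1\le i\le n\,\}
$$
be the space of their finite linear combinations on $\mathcal N$. Define
$$
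W:=\{\nu\in\mathbb R^m:\langle\nu,e(\cdot)\rangle\in\mathcal F\},\qquad
\mathcal N_W:=\{u\in\mathcal N:e(u)\perp W\}.
$$
The subspace $W$ collects the components of the transverse error that the system contains exactly. The next theorem shows that an analytic system reacts only if one of these components is nonzero.

**Theorem 1 (Internal model principle).** *Under the hypotheses of Lemma 1, the following statements hold.*

*(i) Vanishing coefficients: for all $k\ge0$ and $u_1,\dots,u_k\in\mathcal N_W$,*
$$
c_k(u_1,\dots,u_k):=L_{f(\cdot,u_1)}\cdots L_{f(\cdot,u_k)}H(x^\star)=0.
$$

*(ii) Vanishing response: if $\Sigma$ is analytic in the state, every piecewise-constant input with values in $\mathcal N_W$ gives $H(x(t))\equiv0$ from $x^\star$.*

*(iii) Internal model: if $\Sigma$ is analytic in the state and detects a compact $\mathcal M$, there are finitely many constant matrices $K_\alpha$ such that*
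$$
e(u)=\sum_\alpha K_\alpha\,\partial_x^\alpha f(x^\star,u)\qquad\text{for all }u\in\mathcal N. \tag{5}
$$

*Proof.* (i) Let $\mathcal F_k\subseteq\mathcal F$ be spanned by the derivatives with $|\alpha|\le k$, and let $\mathcal E:=\{\langle\nu,e(\cdot)\rangle:\nu\in\mathbb R^m\}$. Both spaces are finite-dimensional.

Every function in $\mathcal F_k\cap\mathcal E$ vanishes at $u_j$, because $u_j\in\mathcal N_W$. Hence there is a linear functional on $\mathcal F_k+\mathcal E$ that is evaluation at $u_j$ on $\mathcal F_k$ and zero on $\mathcal E$. Point evaluations span the dual of a finite-dimensional function space. This functional is thus a finitely supported signed measure $\sigma_j$. It is balanced, and
$$
\int g\,d\sigma_j=g(u_j)\qquad\text{for all }g\in\mathcal F_k.
$$
In other words, $F_{\sigma_j}$ and $f(\cdot,u_j)$ have the same Taylor polynomial of order $k$ at $x^\star$. Therefore $c_k(u_1,\dots,u_k)$ equals the left-hand side of (3), which is zero.

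(ii) Form (4) with the flows of $f(\cdot,u_1),\dots,f(\cdot,u_k)$. The function $H(x(t_1,\dots,t_k))$ is analytic on its open domain. This domain is connected, since one can shrink $t_k$ to zero, then $t_{k-1}$, and so on. Every derivative at the origin is a coefficient from (i) with repeated arguments. The function therefore vanishes identically.

(iii) If $W\ne\mathbb R^m$, then (T2) provides $u\in\mathcal N$ with $0\ne e(u)\perp W$. By (ii), this $u\notin\mathcal M$ is not detected. Hence $W=\mathbb R^m$, which is (5). ∎

## 4. Lower Bounds for Analytic Systems

By Theorem 1, the dynamics inherit the singularities and the algebraic complexity of the projection. We consider these in turn.

### 4.1 Systems Defined on the Whole Input Space

**Lemma 2 (Analytic components are affine).** *Let $\mathcal M$ be any smooth embedded submanifold. If $\langle\nu,e(\cdot)\rangle$ agrees on $\mathcal N$ with an analytic function $g:\mathbb R^m\to\mathbb R$, then $g$ is affine.*

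*Proof.* Put $\phi(u):=\langle\nu,u\rangle-g(u)$, so that $\phi=\langle\nu,r\rangle$ on $\mathcal N$. Analytic continuation along normal lines gives
$$
\phi(p+tn)=\langle\nu,p\rangle\qquad(p\in\mathcal M,\ n\in N_p\mathcal M,\ t\in\mathbb R). \tag{6}
$$
In particular, $\nabla\phi(p+tn)\in T_p\mathcal M$. Let $\nu_T$ and $\nu_N$ be the tangential and normal parts of $\nu$ at $p$, and let $S_n$ be the symmetric shape operator in the direction $n$. Differentiating (6) along $\mathcal M$ gives
$$
(I-tS_n)\nabla\phi(p+tn)=\nu_T\qquad\text{for all }t\in\mathbb R.
$$
If $S_nv=\kappa v$ with $\kappa\neq0$, the choice $t=1/\kappa$ shows that $\langle\nu_T,v\rangle=0$. Hence $S_n\nu_T=0$ for every $n$. It follows that $\nabla\phi(p+tn)=\nu_T$ whenever $I-tS_n$ is invertible, and then for all $t$ by continuity.

The derivative of $\|\nu_T\|^2$ in a tangent direction $v$ is $2\langle S_{\nu_N}v,\nu_T\rangle=0$. Thus $\|\nabla\phi\|^2$ is locally constant on $\mathcal N$, and by analyticity it is constant on $\mathbb R^m$.

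We finish with the classical rigidity argument for the eikonal equation. The gradient flow of $\phi$ is complete, because $\nabla\phi$ is bounded. Differentiating $\|\nabla\phi\|^2$ twice shows that the Hessian $P:=\nabla^2\phi$ satisfies $\dot P=-P^2$ along this flow. The solution $P(0)(I+tP(0))^{-1}$ exists for all real $t$ only if the symmetric matrix $P(0)$ is zero. Hence $\phi$ and $g$ are affine. ∎

**Theorem 2 (Affine hull obstruction).** *Let Assumption 1 hold, and let $\Sigma$ be analytic with $\mathcal U=\mathbb R^m$. Then every piecewise-constant input with values in $\operatorname{aff}\mathcal M$ gives $H(x(t))\equiv0$ from $x^\star$. Consequently, a system of this kind that detects $\mathcal M$ exists if and only if $\mathcal M$ is an open subset of an affine subspace.*

*Proof.* Every member of $\mathcal F$ extends analytically to $\mathbb R^m$. For $\nu\in W$, Lemma 2 shows that $\langle\nu,e\rangle$ is the restriction of an affine function. This function vanishes on $\mathcal M$, and hence on $\operatorname{aff}\mathcal M$. Therefore $\mathcal N\cap\operatorname{aff}\mathcal M\subseteq\mathcal N_W$.

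By Theorem 1(i), the analytic function $c_k$ vanishes on a nonempty open subset of $(\operatorname{aff}\mathcal M)^k$, and so on all of it. The argument for Theorem 1(ii) now gives $H\equiv0$.

Detection thus requires $\mathcal M=\mathcal N\cap\operatorname{aff}\mathcal M$. Conversely, if $\mathcal M$ is open in its affine hull, then $e$ is affine and (2) is a system of the required kind. ∎

Inequality (1) is used only on the tube, which may be arbitrarily thin. Nevertheless, if $\mathcal M$ lies in no hyperplane, then no piecewise-constant input of any amplitude moves the output off its target.

### 4.2 Radius of Analyticity and Algebraic Degree

Let $\mathcal M$ be connected and semialgebraic. Its complex Zariski closure $Z\subseteq\mathbb C^m$ is irreducible and has the same dimension as $\mathcal M$ [12]. Let $\mathcal C$ be the closure of the set of pairs $(p,u)$ such that $p$ is a regular point of $Z$ and $u-p\perp T_pZ$, for the complex bilinear extension of the inner product.

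By [13, Lemma 2.1 and Theorem 4.1], $\mathcal C$ is irreducible of dimension $m$, and its projection to $u$ has a finite generic fiber. The size of this fiber is the *Euclidean distance degree* $\operatorname{EDdeg}\mathcal M$.

Fix $u^\star\in\mathcal M$. If the germs of $f_1,\dots,f_n$ at $(x^\star,u^\star)$ are algebraic functions, define
$$
\deg f:=[\,\mathbb C(x,u)(f_1,\dots,f_n):\mathbb C(x,u)\,].
$$
Rational systems have degree one, and each square root at most doubles the degree.

**Theorem 3 (Optimal radius and degree).** *Let Assumption 1 hold, and let $\Sigma$ be analytic and detect a compact $\mathcal M$.*

*(i) Radius: if $\mathcal N(R)\subseteq\mathcal U$, then $R\le\operatorname{reach}\mathcal M$.*

*(ii) Degree: if $\mathcal M$ is connected and semialgebraic and $f$ is algebraic, then $\deg f\ge\operatorname{EDdeg}\mathcal M$.*

*System (2) attains the first bound for every compact analytic $\mathcal M$, and the second for every $\mathcal M$ as in (ii).*

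*Proof.* (i) The right-hand side of (5) is an analytic extension $\tilde e$ of $e$ to $\mathcal U$. For a unit normal $n$ at $p$, the identity $\tilde e(p+tn)=tn$ holds for small $t$, and hence for $|t|<R$. Any nearest point of $u\in\mathcal N(R)$ therefore equals $u-\tilde e(u)$, so it is unique.

(ii) Put $K_0:=\mathbb C(u)$, and let $K$ be generated over $K_0$ by the germs at $u^\star$ of all $\partial_x^\alpha f_i(x^\star,\cdot)$. Analytic algebraic functions are closed under differentiation and restriction [12], so $K$ is algebraic over $K_0$.

Taylor expansion in $\xi=x-x^\star$ identifies $K_0(x)(f_1,\dots,f_n)$ with a subfield of the fraction field of $K[[\xi]]$. Each $K_0$-embedding of $K$ into an algebraic closure $\overline{K_0}$ acts on coefficients. It thereby induces a $K_0(x)$-embedding of this subfield into the fraction field of $\overline{K_0}[[\xi]]$. Distinct embeddings of $K$ differ on a coefficient of some $f_i$, so they induce distinct embeddings. There are at most $\deg f$ of these. Since (5) gives $K_0(r)\subseteq K$, we obtain
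$$
\deg f\ge[K:K_0]\ge[K_0(r):K_0].
$$

The regular points of $Z$ are dense in $\mathcal M$, and $r$ is a submersion near $u^\star$. The graph of $r$ near $u^\star$ therefore lies in $\mathcal C$. It projects onto an open subset of $\mathbb R^m$, so its Zariski closure has dimension $m$ and equals $\mathcal C$. Thus $K_0(r)$ is the function field of $\mathcal C$, and $[K_0(r):K_0]=\operatorname{EDdeg}\mathcal M$.

For analytic $\mathcal M$, system (2) is analytic on $\mathcal N(\operatorname{reach}\mathcal M)$. In the setting of (ii), its degree is $[K_0(r):K_0]$. ∎

Additional states thus cannot lower the algebraic degree. The next example shows that they cannot provide a closed form either.

**Example 1 (No closed-form system for an ellipsoid).** Let $\mathcal M=\{p\in\mathbb R^3:\sum_ip_i^2/a_i=1\}$ with distinct $a_i>0$. Call a germ *elementary* if it is built from coordinates and complex constants by finitely many arithmetic operations, radicals, exponentials and logarithms, each applied where it is analytic. We claim that no analytic system with $f$ elementary at $(x^\star,u^\star)$ satisfies Assumption 1 and detects $\mathcal M$.

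Otherwise (5) would make $\lambda(u):=\langle e(u),r(u)\rangle$ elementary. An elementary algebraic function has a solvable Galois group over the field of rational functions [14]. The Lagrange conditions give $r_i=a_iu_i/(a_i+\lambda)$, so $\lambda$ solves
$$
\sum_{i=1}^3\frac{b_i}{(a_i+\lambda)^2}=1,\qquad b_i:=a_iu_i^2. \tag{7}
$$
After clearing denominators, this is a sextic. It is irreducible over $\mathbb C(b)$, since it has degree one in $b$ with coprime coefficients.

For $\lambda\ne\lambda'$ outside $\{-a_1,-a_2,-a_3\}$, the three ratios $(a_i+\lambda)/(a_i+\lambda')$ are distinct, so their squares are not all equal. Requiring both $\lambda$ and $\lambda'$ to solve (7) therefore imposes two independent linear conditions on $b$. These triples $(b,\lambda,\lambda')$ form an affine line bundle over an irreducible base, and hence an irreducible variety. The Galois group of the sextic is thus doubly transitive.

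A solvable doubly transitive group has prime-power degree, so this group of degree six is not solvable. Passing to the abelian extension $\mathbb C(u)$ of $\mathbb C(b)$ replaces it by a normal subgroup with abelian quotient. That subgroup is still nonsolvable, and it is transitive because it is a nontrivial normal subgroup of a primitive group. This is a contradiction.

## 5. Smooth Systems and Small Feedthrough

### 5.1 The Least Degree in the Input

Without analyticity, vanishing Taylor coefficients no longer force a vanishing response. Detection then becomes possible with a vector field that does not depend on the manifold at all.

**Theorem 4 (Degree two is necessary and sufficient).** *Let $\mathcal M$ be compact and of positive dimension.*

*(i) Affine input: let Assumption 1 hold with $x^\star$ a global minimizer of $V$, and let $f$ be affine in $u$. Then no value in $\mathcal N\cap\operatorname{conv}\mathcal M$ is detected, and $\Sigma$ does not detect $\mathcal M$.*

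*(ii) Quadratic input: for every $0<\eta<\operatorname{reach}\mathcal M$, there is a $C^\infty$ map $h$ such that*
$$
\dot x=(u,\|u\|^2)-x,\qquad y=h(x),\qquad x\in\mathbb R^{m+1},
$$
*is $(\mathcal M,\{0\})$-passive on $\mathcal N(\eta)$ with $\varepsilon=1$. For every $u^\star\in\mathcal M$, the state $x^\star=(u^\star,\|u^\star\|^2)$ minimizes the storage globally, and the system detects $\mathcal M$ from it.*

*Proof.* (i) By (1), $\mathrm d_xV[f(x,u)]\le0$ for $u\in\mathcal M$, and hence for $u\in\operatorname{conv}\mathcal M$. Such inputs keep $V$ minimal, so $H\equiv0$ by the first step of Lemma 1, which uses no additional smoothness.

If $\mathcal N\cap\operatorname{conv}\mathcal M=\mathcal M$, then $\mathcal M$ would be open and closed in $\operatorname{conv}\mathcal M$, and hence equal to it. A compact convex set of positive dimension is not a manifold without boundary. Thus some value in $\mathcal N\setminus\mathcal M$ is not detected.

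(ii) Put $\mathcal N=\mathcal N(\eta)$. Since $\eta<\operatorname{reach}\mathcal M$, the map $e$ extends from $\mathcal N$ to a smooth compactly supported map. Hence there is $\Lambda>0$ with
$$
\|e(u)-e(v)-\mathrm d_ve[u-v]\|\le\Lambda\|u-v\|^2\qquad(u,v\in\mathcal N).
$$
For $v\in\mathcal N\setminus\mathcal M$, let $n_v:=e(v)/\|e(v)\|$ and define an affine function of $x=(z,w)\in\mathbb R^m\times\mathbb R$ by
$$
q_v(x):=\langle n_v,e(v)+\mathrm d_ve[z-v]\rangle-\Lambda\bigl(w-2\langle v,z\rangle+\|v\|^2\bigr).
$$
Writing $\hat u:=(u,\|u\|^2)$, we have
$$
q_v(\hat u)\le\langle n_v,e(u)\rangle\quad(u\in\mathcal N),\qquad q_v(\hat v)=\|e(v)\|>0. \tag{8}
$$

Let $\beta(s)=s\exp(-1/s)$ for $s>0$ and $\beta(s)=0$ otherwise, and put $B(s)=\int_0^s\beta$. Let $\mu$ be normalized Lebesgue measure on $\mathcal N\setminus\mathcal M$, and set
$$
V(x):=\int B(q_v(x))\,d\mu(v),\qquad h(x):=\int\beta(q_v(x))\,n_v\,d\mu(v).
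$$
Both maps are smooth, because the coefficients of $q_v$ are bounded. By (8), the bound $s\beta(s)\ge\beta(s)^2$ and Jensen's inequality,
$$
\mathrm d_xV[\hat u-x]=\int\beta(q_v(x))\bigl(q_v(\hat u)-q_v(x)\bigr)\,d\mu\le\langle e(u),h(x)\rangle-\|h(x)\|^2.
$$
For $u^\star\in\mathcal M$, (8) gives $V(x^\star)=0$.

A constant input $u\in\mathcal N\setminus\mathcal M$ drives $x(t)$ to $\hat u$. Since $q_v(\hat u)>0$ for $v$ near $u$,
$$
\langle e(u),h(\hat u)\rangle\ge\int\beta(q_v(\hat u))\,q_v(\hat u)\,d\mu>0.
$$
Hence $u$ is detected. ∎

The output map in (ii) vanishes to infinite order at rest. Such degeneracy is unavoidable. For any smooth system under Assumption 1 that is polynomial in $u$, the proof of Theorem 2 shows that all $c_k$ vanish on $(\operatorname{aff}\mathcal M)^k$.

**Remark 1 (The rest state is needed).** Fix $v$ in (8). The polynomial system $\dot z=z(q_v(\hat u)-z^2)$, $y=z^2n_v$ satisfies (1) with $V=z^2/2$ and $\varepsilon=1$. From $z(0)\neq0$, the constant input $v$ gives $y\to e(v)$. Its rest state $z=0$ is invariant under every input, in agreement with Theorem 2.

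### 5.2 The Least Feedthrough

Feedthrough also removes the obstruction. To measure how much is needed, consider a polynomial followed by a linear filter of arbitrary order,
$$
\dot x=Ax+\varphi(u),\qquad y=Cx+\psi(u),\qquad x\in\mathbb R^n. \tag{9}
$$
Here $A$ is Hurwitz, $\varphi$ is a polynomial of degree at most $k$, and $\psi$ is any $C^1$ map. We take $\mathcal M_y=\{0\}$, so transversal passivity means (1) with $y$ in place of $H(x)$.

Let $\Psi:=-CA^{-1}\varphi$ be the steady-state map of the filter. We normalize its gain by requiring
$$
\langle e(u),\Psi(u)\rangle\ge\|e(u)\|^2\qquad\text{on }\mathcal N. \tag{10}
$$
The *feedthrough gain* is $D:=\sup_{u\in\mathcal N\setminus\mathcal M}\|\psi(u)\|/\|e(u)\|$.

**Theorem 5 (Feedthrough versus degree).** *Let $\mathcal M$ be compact with diameter $2R>0$. Let $\mathcal N=\mathcal N(\eta)$ with $0<\eta<\operatorname{reach}\mathcal M$, and put $\rho:=\eta/R$.*

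*(i) Lower bound: there is $c>0$, depending only on $\rho$, such that for every $k\ge1$, every $(\mathcal M,\{0\})$-passive system (9) satisfying (10) has*
$$
D\ge c\,\rho^k/k.
$$

*(ii) Sharpness: let $\mathcal M$ be the unit sphere, so that $\rho=\eta$. There are $c'$ and $k_0$, depending only on $\eta$, such that for every $k\ge k_0$ some output-strict system (9) satisfies (10) and $D\le c'\eta^k/k$. Its map $\psi$ is also a polynomial of degree at most $k$.*

*Proof.* (i) We may assume $D<\infty$. Let $\mu$ be a finitely supported probability measure on $\mathcal N$. Average the dissipation inequality over $\mu$ at the state $x=-A^{-1}\int\varphi\,d\mu$. The averaged velocity is zero, so
$$
\Bigl\langle\int e\,d\mu,\int\Psi\,d\mu\Bigr\rangle\ge-D\eta^2. \tag{11}
$$
By continuity, this also holds for measures on the closure of $\mathcal N$.

Parametrize the line through a diameter of $\mathcal M$ as $u(s)=u_0+s\omega$, where $\|\omega\|=1$ and $u(\pm R)\in\mathcal M$. The vector $\omega$ is normal at both endpoints. Hence $\operatorname{reach}\mathcal M\le R$, since otherwise the midpoint would project onto both. On $J:=\{s:\bigl||s|-R\bigr|\le\eta\}$ we have
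$$
e(u(s))=\zeta(s)\,\omega,\qquad \zeta(s):=s-R\operatorname{sgn}s.
$$

Let $E$ be the error of best uniform approximation of $\zeta$ on $J$ by polynomials of degree at most $k$. Chebyshev's alternation theorem gives a finitely supported signed measure of total variation one that annihilates these polynomials and integrates $\zeta$ to $E$. Doubling its positive and negative parts gives probability measures $\sigma_\pm$ on $J$ with equal moments up to degree $k$ and
$$
\int\zeta\,d\sigma_\pm=a\pm E,\qquad\text{where }|a|\le\eta\text{ and }0<E\le\eta.
$$

Put $g(s):=\langle\omega,\Psi(u(s))\rangle$, a polynomial of degree at most $k$. For $|t|\le\eta$, the measures $\mu=\frac13(\sigma_\pm+\delta_{R-a}+\delta_{R+t})$ on $J$ satisfy
$$
3\int\zeta\,d\mu=t\pm E,\qquad 3\int g\,d\mu=g_0+g(R+t),
$$
where $g_0$ depends neither on $t$ nor on the sign.

By (10), $g(R+E/2)-g(R-E/2)\ge E$. We can therefore choose $t\in\{E/2,-E/2\}$ with $|g_0+g(R+t)|\ge E/2$. We then choose between $\sigma_+$ and $\sigma_-$ so that $t\pm E$ has the opposite sign. Since $|t\pm E|\ge E/2$, applying (11) on the line gives
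$$
D\ge\frac{E^2}{36\eta^2}.
$$

Let $E_j(b)$ be the error of best uniform approximation of $\operatorname{sgn}$ on $[-1,-b]\cup[b,1]$ by polynomials of degree at most $2j+1$. Eremenko and Yuditskii [15, Theorem 1] proved that
$$
\lim_{j\to\infty}\sqrt j\,\Bigl(\frac{1+b}{1-b}\Bigr)^jE_j(b)=\frac{1-b}{\sqrt{\pi b}}\qquad(0<b<1).
$$
Take $b=(1-\rho)/(1+\rho)$ and $j=\lceil k/2\rceil$. Then $E\ge RE_j(b)\ge c_1R\rho^j/\sqrt j$, with $c_1>0$ depending only on $\rho$. This proves (i).

(ii) We first approximate $e$ in relative error. With $s=\|u\|^2$, we have $e(u)=(s-1)G(s)\,u$, where
$$
G(s)=\frac1{\sqrt s\,(1+\sqrt s)}=\frac1\pi\int_0^\infty\frac{dt}{\sqrt t\,(1+t)(s+t)}.
$$
Let $j=\lfloor(k-1)/2\rfloor\geq1$, let $T_j$ be the Chebyshev polynomial, and put $T(s):=T_j\bigl((1+\eta^2-s)/(2\eta)\bigr)$. Then
$$
G_j(s):=\frac1\pi\int_0^\infty\Bigl(1-\frac{T(s)}{T(-t)}\Bigr)\frac{dt}{\sqrt t\,(1+t)(s+t)}
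$$
is a polynomial of degree at most $j-1$.

On the tube, $|T(s)|\le1$, $s\ge(1-\eta)^2$ and $G(s)\ge1/6$. Moreover, $T(0)=(\eta^j+\eta^{-j})/2$, and $T_j(z)/z^j$ is nondecreasing for $z\ge1$. Hence
$$
T(-t)\ge\tfrac12\eta^{-j}(1+t/2)^j\ge\tfrac12\eta^{-j}(1+jt/2)\qquad(t\ge0).
$$
Integration gives $|G-G_j|\le2\eta^j\sqrt{2/j}\,/(1-\eta)^2$. The polynomial $\varphi(u):=(s-1)G_j(s)\,u$ has degree at most $k$, and on $\mathcal N$ it satisfies
$$
\|\varphi-e\|\le\delta\|e\|,\qquad\delta:=\frac{12\sqrt2\,\eta^j}{(1-\eta)^2\sqrt j}.
$$

Take $k$ large enough that $\delta\le1/2$, and consider
$$
\dot x=\varphi(u)-x,\qquad y=2x+4\delta^2\varphi(u),\qquad V=\|x\|^2.
$$
Since $\langle e,\varphi\rangle\ge\|e\|^2/2$, condition (10) holds, and
$$
\langle e,y\rangle-\dot V=2\langle e-\varphi,x\rangle+4\delta^2\langle e,\varphi\rangle+2\|x\|^2\ge\|x\|^2+\delta^2\|e\|^2.
$$
As $\|y\|\le2\|x\|+3\delta\|e\|$, the last expression is at least $\|y\|^2/13$. The system is therefore output-strict, with $D\le6\delta^2\le c'\eta^k/k$. ∎

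## 6. Case Study: Federated Clients with Dynamics

### 6.1 Clients with a Lag

A client in [1, Section 6] receives a model $w=(a,b)\in\mathbb R\times\mathbb R^d$ and has the loss
$$
\ell(w)=\tfrac12\bigl(a\langle b,\xi\rangle-\tau\bigr)^2,\qquad\xi\ne0,\quad\tau\ne0.
$$
Its zero set $\mathcal Z$ is a hyperbolic cylinder. The static client $y=\nabla\ell(w)$ is locally output-strictly $(\mathcal Z,\{0\})$-passive [1, Lemma 2]. We add a lag with time constant $T>0$, either after or before the gradient:
$$
\text{(a)}\quad T\dot z=\nabla\ell(w)-z,\quad y=z;\qquad\qquad\text{(b)}\quad T\dot z=w-z,\quad y=\nabla\ell(z).
$$

Both clients pass the necessary test of [1, Proposition 1] at every $w^\star\in\mathcal Z$. There $\nabla^2\ell(w^\star)=\kappa\mathrm P$, where $\kappa>0$ and $\mathrm P$ projects onto the normal line. For the linearizations, the storages $T\|\delta z\|^2/(2\kappa)$ in (a) and $T\kappa\|\mathrm P\delta z\|^2/2$ in (b) both have derivative
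$$
\langle\mathrm P\delta w,\delta y\rangle-\|\delta y\|^2/\kappa.
$$

Nevertheless, neither client is output-strictly transversally passive on any neighborhood of its equilibrium, for any $T>0$. To see this, let $\mathcal M$ be any neighborhood of $w^\star$ in $\mathcal Z$. It is a nonflat hypersurface, so its affine hull is the whole space. The equilibria $z=0$ and $z=w^\star$ are exponentially stable, so they would be rest states for any storage. Theorem 2 would then force $y\equiv0$. However, a constant $w\notin\mathcal Z$ near $w^\star$ gives $y\to\nabla\ell(w)\ne0$.

### 6.2 Discussion

The failure is not specific to these two lags. Suppose that every client is analytic on the whole model space, has no feedthrough, is output-strictly passive relative to its zero-loss manifold and $\{0\}$, and starts at rest. By Theorem 2, all clients return zero for every constant model. By uniqueness of solutions, the server $\dot w=-\sum_iy_i$ then never leaves its initial value.

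These conclusions limit the certificate, and they do not show that training with lagged clients diverges. An exact certificate remains available through feedthrough, as in [1], or by evaluating the projection, as in (2) and [2].

## 7. Conclusion

An analytic transversally passive system without feedthrough that detects a compact input manifold from rest must contain the nearest-point projection onto that manifold. This makes the reach its optimal radius of analyticity and, in the connected algebraic case, the Euclidean distance degree its optimal algebraic degree. Smooth systems escape the obstruction with quadratic dependence on the input. On the unit sphere, linearly filtered polynomials of degree $k$ escape it with feedthrough of the optimal order $\eta^k/k$. For other compact manifolds we have proved only the lower bound on the feedthrough, and the exact rate remains open.

## References

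[1] F.-Y. Yue and D. Zelazo, "Transversal passivity: Dissipation relative to input and output manifolds," arXiv:2611.06251, 2026.

[2] F.-Y. Yue and D. Zelazo, "Transversal passivity and equilibrium forces in formation control," arXiv:2611.15690, 2026.

[3] J. M. Montenbruck, M. Arcak, and F. Allgöwer, "An input-output framework for submanifold stabilization," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] D. Hill and P. Moylan, "The stability of nonlinear dissipative systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[5] W. Lin, "Feedback stabilization of general nonlinear control systems: A passive system approach," *Syst. Control Lett.*, vol. 25, 1995.

[6] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[7] E. D. Sontag, "Adaptation and regulation with signal detection implies internal model," *Syst. Control Lett.*, vol. 50, 2003.

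[8] H. Federer, "Curvature measures," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[9] G. Leobacher and A. Steinicke, "Existence, uniqueness and regularity of the projection onto differentiable manifolds," *Ann. Global Anal. Geom.*, vol. 60, 2021.

[10] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[11] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[12] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[13] J. Draisma, E. Horobeţ, G. Ottaviani, B. Sturmfels, and R. R. Thomas, "The Euclidean distance degree of an algebraic variety," *Found. Comput. Math.*, vol. 16, 2016.

[14] A. Khovanskii, *Topological Galois Theory*. Springer, 2014.

[15] A. Eremenko and P. Yuditskii, "Uniform approximation of sgn $x$ by polynomials and entire functions," *J. Anal. Math.*, vol. 101, 2007.
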